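# EQUIVALENT KERNELS AND THE MAXIMUM PRINCIPLE FOR THIN PLATE SPLINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The known $L^1$ bounds for equivalent kernels require a local bandwidth that is essentially constant or varies slowly. For thin plate splines of order $m\ge2$ in the plane, we remove this requirement. The local bandwidth $h$ may be any positive Lipschitz function and the design region any compact set, provided the design is nondegenerate and not overcrowded at the scale $h$. The kernel is then uniformly integrable against the weight $h^{m-1}$, and no other power of $h$ works for all such designs. Consequently, the classical thin plate spline on a shape regular triangulation of a simple polygon, with an interior vertex in each triangle, is stable in the Lipschitz norm, however strongly the mesh is graded. Holes in the design region can destroy this stability. We construct a rectifiable Jordan domain and a function in $C^1(\mathbf R^2)$ whose boundary values have no biharmonic extension with bounded gradient. Thus, the Miranda–Agmon maximum principle fails in a simply connected plane domain.

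2020 AMS *Mathematics Subject Classification.* Primary 41A15, 31A30, 62G08.
*Key words and phrases.* Thin plate splines, equivalent kernels, graded designs, Green's functions, maximum principle.

**1. Introduction.** The subject of this paper is the equation

$$(1.1)\qquad (-\Delta)^m u+u\,\mu=f\,\mu\quad\text{on }\mathbf R^2,\qquad \nabla^m u\in L^2(\mathbf R^2),$$

where $m\ge2$ is an integer and $\mu$ is a finite positive measure on a compact set $\Omega$. It is the Euler equation of the problem

$$(1.2)\qquad \text{minimize}\quad \int|u-f|^2\,d\mu+J(u,u)\quad\text{over } u\in\mathcal H,$$

in which

$$J(u,v)=\int_{\mathbf R^2}\nabla^m u\cdot\nabla^m v,\qquad \mathcal H=\{u\in H^m_{\rm loc}(\mathbf R^2):J(u,u)<\infty\}.$$

For regression data $(X_i,Y_i)$ and a smoothing parameter $t$, take $\mu=t^{-2m}n^{-1}\sum_i\delta_{X_i}$ and $f(X_i)=Y_i$. The solution is the *thin plate smoothing spline*, see Duchon [3], and the interpolating spline is its limit as $t\to0$. For a design density $w$, the choice $d\mu=t^{-2m}w\,dx$ gives the continuous problem whose Green's function is, up to scaling, the *equivalent kernel*. We treat both cases together.

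*The reproducing kernel.* Suppose that no nonzero polynomial of degree less than $m$ vanishes $\mu$-almost everywhere. Then

$$a(u,v)=J(u,v)+\int uv\,d\mu$$

makes $\mathcal H$ a Hilbert space, whose topology does not depend on $\mu$. We write $\|\cdot\|_a$ for its norm and $R$ for its reproducing kernel. The solution of (1.2) is

$$(1.3)\qquad Sf(x)=\int R(x,y)f(y)\,d\mu(y).$$

The space $C_c^\infty(\mathbf R^2)$ is dense in $\mathcal H$. Indeed, it is dense modulo polynomials of degree less than $m$, and multiplying such a polynomial by a cutoff function of $T^{-1}\log|x|$ costs energy $O(1/T)$.

*Equivalent kernels.* On an interval, Silverman [17] found that the smoothing spline acts as a kernel smoother with local bandwidth $t\,w^{-1/(2m)}$. See also Nychka [13]. Eggermont and LaRiccia [4] proved $L^1$, $L^\infty$ and $BV$ bounds and exponential decay for the kernel, assuming only that $w$ is measurable and lies between two positive constants. These bounds underlie the uniform error estimates in [5]. Their constants depend on the bounds for $w$, so the bandwidth is in effect the same everywhere.

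In several variables, Hangelbroek, Narcowich and Ward [8] bound the Lebesgue constant for quasi-uniform points on compact manifolds. Hou and Li [9] prove uniform stability for a kernel built from wavelets, with densities bounded above and below. The closest result to ours is due to Hangelbroek [7], who allows thin plate spline interpolation with nonuniform spacing under a slow growth condition. Roughly, the spacing must grow sublinearly with distance.

That condition excludes the geometric refinement toward points and curves which is typical of adaptive meshes. The difficulty is the following. Energy arguments make the kernel decay exponentially in the number of bandwidths between $x$ and $y$. In a graded design, the number of cells within $k$ bandwidths of $x$ can *grow* exponentially in $k$, and these arguments do not compare the two rates.

We show that in the plane the decay always wins, provided the kernel is weighted by the $(m-1)$st power of the bandwidth. For $m=2$, this gives Lipschitz stability on shape regular triangulations with no condition on the grading. It is a bivariate relative of the mesh independent stability of spline interpolation on the line, conjectured by de Boor and proved by Shadrin [16]. That theorem concerns the $m$th derivative and needs no local regularity of the mesh.

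*Holes and the maximum principle.* Outside $\Omega$, the spline is polyharmonic. Let $\mathcal H_\Omega$ be the closure of $C_c^\infty(\mathbf R^2\setminus\Omega)$ in $\mathcal H$. It contains all elements of $\mathcal H$ that vanish near $\Omega$. For $f\in\mathcal H$, let $Hf$ minimize $J(u,u)$ over $f+\mathcal H_\Omega$, and let $K_m(\Omega)\in[1,\infty]$ be the least $K$ such that

$$(1.4)\qquad \|\nabla^{m-1}Hf\|_\infty\le K\,\|\nabla^{m-1}f\|_\infty,\qquad f\in\mathcal H .$$

This is the maximum principle of Miranda [12] and Agmon [1] for the complement of $\Omega$. Our stability bound depends on $\Omega$ only through $K_m(\Omega)$.

Pipher and Verchota [14, 15] proved the principle for Lipschitz domains in two and three dimensions. It can fail in dimension four and higher [11, 15]. For zero boundary data, Mayboroda and Maz'ya [10] bound derivatives in arbitrary domains. See [2] for a survey. To our knowledge, it has been open whether the principle holds in every simply connected plane domain. We show that it does not.

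*Remark* 1. Both the positive and the negative results start from Miranda's observation [12] that $|\nabla u|^2-u\Delta u$ is subharmonic when $u$ is biharmonic in the plane. Its version for general $m$, Lemma 2, is elementary and may be known. Deriving pointwise bounds from positivity with a weight is a method of Maz'ya, see [10]. Our weight is the Green's function of a second order operator built from the design.

*Notations.* Functions are real valued, and $\partial_z,\partial_{\bar z}$ are the Wirtinger derivatives. The norm $\|\cdot\|_\infty$ is taken over $\mathbf R^2$. For a disc $B$, the concentric disc with $\lambda$ times the radius is $\lambda B$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$ and on the number $A$ of Definition 1.

**2. The main theorem.** A *bandwidth* is a function $h:\mathbf R^2\to(0,\infty)$ with $|h(x)-h(y)|\le|x-y|$. The Lipschitz constant 1 is only a normalization. Put

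$$B_x=B(x,h(x)/4),\qquad d(x,y)=\inf\int\frac{|dz|}{h(z)},$$

where the infimum is over paths from $x$ to $y$. Then

$$|\log h(x)-\log h(y)|\le d(x,y),\qquad |x-y|\le(e^{d(x,y)}-1)\,h(x).$$

Let $\mathcal N$ consist of the real polynomials in the span of $z^j\bar z^k$, $0\le j,k\le m-1$. For $m=2$, these are the functions $a_0+b\cdot x+a_1|x|^2$.

**Definition 1.** The pair $(\mu,h)$ is *admissible* on $\Omega$, with constant $A\ge1$, if the following hold.

(i) For each $x\in\Omega$, there is a measure $0\le\nu_x\le\mu$ on $\{y:d(x,y)\le A\}$, of mass at most $h(x)^{2-2m}$, such that

$$\sup_{B_x}p^2\le A\,h(x)^{2m-2}\int p^2\,d\nu_x,\qquad p\in\mathcal N.$$

(ii) One has $\mu=\mu'+\mu''$ with positive measures $\mu'$ and $\mu''$, where $\mu'(B_x)\le A\,h(x)^{2-2m}$ for all $x$, and $\mu''$ sits on finitely many points at mutual $d$-distances at least $1/A$.

Both conditions are local. For $m=2$, the first says that the nearby design is not close to one line or circle. The masses of $\mu''$ may be arbitrarily large, so interpolation is included as a limit.

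**Main theorem.** *Let $(\mu,h)$ be admissible on a compact set $\Omega\subset\mathbf R^2$, with constant $A$. There exists $C=C(m,A)$ with the following properties.*

(a) *For $x,y\in\Omega$ and $k=0,1,\dots,m$,*

$$(2.1)\qquad |R(x,y)|\le C\,h(x)^{m-1}h(y)^{m-1},$$

$$(2.2)\qquad \int_\Omega|\nabla_y^kR(x,y)|\,h(y)^{k-m-1}\,dy\le C\,h(x)^{m-1},$$

$$(2.3)\qquad \int|R(x,y)|\,h(y)^{m-1}\,d\mu(y)\le C\,h(x)^{m-1}.$$

(b) *If $K=K_m(\Omega)<\infty$, then every function $f$ on $\mathbf R^2$ with $\|\nabla^{m-1}f\|_\infty\le1$ satisfies*

$$(2.4)\qquad \|\nabla^{m-1}Sf\|_\infty\le CK^2,\qquad |Sf-f|\le CK\,h^{m-1}\quad\text{on }\Omega .$$

For $h\equiv t$, part (a) gives the planar forms of the $L^\infty$, $L^1$ and $BV$ bounds of [4] for the kernel $t^{-2m}R$. In general, $C$ depends neither on $\max_\Omega h/\min_\Omega h$ nor on the shape of $\Omega$. In Section 4, we check that $K_m(\Omega)<\infty$ when $\Omega$ is the closure of a Lipschitz Jordan domain, and deduce the following.

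**Corollary.** *Let $m=2$, and let $\Omega$ be a closed simple polygon. Consider a conforming triangulation with all angles at least $\alpha>0$, in which each triangle has a vertex interior to $\Omega$. Let $\omega_i$ be the total area of the triangles at the vertex $X_i$. For $0<t\le1$, let $s_t$ minimize*

$$\sum_i\omega_i\,|s(X_i)-f(X_i)|^2+t^4J(s,s),$$

*and let $s_0$ be the thin plate spline interpolant. Then, for every Lipschitz function $f$ on $\mathbf R^2$,*

$$\|\nabla s_t\|_\infty\le C(\alpha,\Omega)\,\|\nabla f\|_\infty,\qquad 0\le t\le1 .$$

The next two theorems show that the exponent in (a) is forced, and that some hypothesis on $\Omega$ is needed in (b).

**Theorem 1.** *For each real $\sigma\ne m-1$, there is a family of pairs $(\mu,h)$, admissible on the closed unit disc with a common constant, along which*

$$\sup_{x\in\Omega}\ h(x)^{-\sigma}\int|R(x,y)|\,h(y)^\sigma\,d\mu(y)\longrightarrow\infty .$$

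**Theorem 2.** *Let $m=2$.*

(a) *There are a rectifiable Jordan domain $O$ and $f\in C_c^1(\mathbf R^2)$ such that every $u\in C(\overline O)$ which is biharmonic in $O$ and equals $f$ on $\partial O$ has unbounded gradient.*

(b) *For every $M$, there are a square with one polygonal hole, $\Omega$, and $f\in C_c^\infty(\mathbf R^2)$ with the following property. For all small $t$, the uniform design $d\mu=t^{-4}dx$ on $\Omega$, with $h\equiv t$, is admissible with an absolute constant, and $\|\nabla Sf\|_\infty>M\|\nabla f\|_\infty$.*

No normal derivative is prescribed in (a). Hence the failure does not depend on how the Dirichlet problem is interpreted.

The main theorem rests on two facts, both proved in Section 3. To state them, define the local Hilbert norms

$$\|u\|_x^2=\sum_{k=0}^m h(x)^{2k-2m}\int_{B_x}|\nabla^ku|^2 .$$

By Sobolev's inequality,

$$(2.5)\qquad \sup_{B_x}|u|\le C\,h(x)^{m-1}\|u\|_x .$$

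Let $\Omega^*=\{x:d(x,\Omega)\le1\}$. Fix a maximal set of points $x_j\in\Omega^*$ at mutual $d$-distances at least $1/10$, and abbreviate $B_j=B_{x_j}$ and $\|\cdot\|_j=\|\cdot\|_{x_j}$. The discs $\frac12B_j$ cover $\Omega^*$, and a $d$-ball of radius $\rho$ contains at most $C(\rho)$ of their centers. Finally, introduce the measure

$$dE_u=4^m|\partial_z^mu|^2\,dx+u^2\,d\mu .$$

**Lemma 1.** *Let $(\mu,h)$ be admissible. For $x\in\Omega^*$ and $u\in\mathcal H$,*

$$\|u\|_x^2\le C\,E_u\big(\{y:d(x,y)<A+2\}\big).$$

*In particular, $\|u\|_x\le C\|u\|_a$.*

Thus the local norms of any $u\in\mathcal H$ are square summable, with a uniform bound. The central point is that for a Green's function they are summable.

**Theorem 3.** *Let $(\mu,h)$ be admissible and $x\in\Omega$. Suppose that $G\in\mathcal H$ satisfies $a(G,v)=0$ for all $v\in\mathcal H$ vanishing on $B_x$. Then*

$$\sum_j\|G\|_j\le C\,\|G\|_a .$$

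*Proof of the main theorem.* Denote the atoms of $\mu''$ by $X_i$ and their masses by $\mu_i''$. Choose smooth $\varphi_i$ with disjoint supports in $\frac14B_{X_i}$, such that $0\le\varphi_i\le1$, $\varphi_i(X_i)=1$ and $|\nabla^k\varphi_i|\le Ch^{-k}$ for $k\le 2m$.

(a) Let $G=R(x,\cdot)$. Lemma 1 and (2.5) give $\|G\|_a\le Ch(x)^{m-1}$, and (2.1) follows by Cauchy–Schwarz. Theorem 3 gives

$$\sum_j\|G\|_j\le Ch(x)^{m-1}.$$

The contribution of $B_j$ to (2.2) is at most $C\|G\|_j$. By (2.5) and (ii), so is its contribution to the $\mu'$ part of (2.3). For the atoms, the equation $a(G,\varphi_i)=\varphi_i(x)$ yields

$$\mu_i''\,|G(X_i)|\,h(X_i)^{m-1}\le h(X_i)^{m-1}\varphi_i(x)+C\|G\|_{X_i}.$$

At most one $\varphi_i(x)$ is nonzero, and then $h(X_i)\le Ch(x)$. Since the atoms are separated, $\sum_i\|G\|_{X_i}\le C\sum_j\|G\|_j$. This proves (2.3).

(b) We may assume that $f\in C_c^\infty$, at the cost of a factor depending on $m$. To see this, subtract a Taylor polynomial of degree $m-2$, which $S$ reproduces, cut off at the scale of the diameter of $\Omega$, and mollify.

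Put $f_1=Hf$. It equals $f$ on $\Omega$, is polyharmonic elsewhere, and satisfies $|\nabla^{m-1}f_1|\le K$. Let $T_j$ be its Taylor polynomial of degree $m-2$ at $x_j$. Take $\phi_j\in C_c^\infty(B_j)$ with $\sum_j\phi_j=1$ on $\Omega^*$ and $|\nabla^k\phi_j|\le Ch^{-k}$, and set

$$F=f_1+\sum_j\phi_j\,(T_j-f_1).$$

Then $F$ is a smooth element of $\mathcal H$, and

$$(2.6)\qquad \|\nabla^{m-1}F\|_\infty\le CK,\qquad |F-f|\le CKh^{m-1}\ \text{on }\Omega,\qquad |\Delta^mF|\le CKh^{-m-1}\,\mathbf 1_{\cup B_j}.$$

The first two bounds follow from Taylor's theorem. For the last, where $d(y,\Omega)<1$, write $F=T_i+\sum_j\phi_j(T_j-T_i)$ with $y\in B_i$. Elsewhere $f_1$ is polyharmonic on $B_y$, and interior estimates apply. By adding multiples of the $\varphi_i$, we also arrange that $F(X_i)=f(X_i)$. This preserves (2.6).

The function $e=Sf-F$ now satisfies

$$|a(e,v)|=\Big|\int(f-F)\,v\,d\mu'-J(F,v)\Big|\le CK\sum_j\|v\|_j,$$

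first for $v\in C_c^\infty$, and then for all $v\in\mathcal H$. Fix $x\in\Omega$, and define $G$ by $a(G,v)=\langle e,v\rangle_x$. Then $\|G\|_a\le C\|e\|_x$, and Theorem 3 gives $\|e\|_x^2=a(e,G)\le CK\|e\|_x$. Hence

$$(2.7)\qquad \|e\|_x\le CK,\qquad x\in\Omega .$$

With (2.5) and (2.6), this proves the second bound in (2.4).

Next,

$$(-\Delta)^me=(f-F-e)\,\mu-(-\Delta)^mF .$$

On $\frac12B_x$, this measure has total variation at most $CKh(x)^{1-m}$. For the terms involving $\mu'$ and $\Delta^mF$, use (2.5)–(2.7). For each of the boundedly many atoms of $\mu''$, test the equation with $\varphi_i$ and use (2.7).

Convolve this part of the measure with the fundamental solution $c_m|z|^{2m-2}\log(|z|/h(x))$, whose derivatives of order at most $2m-3$ are locally bounded. The result differs from $e$ by a function that is polyharmonic on $\frac12B_x$ and bounded by $CKh(x)^{m-1}$. Since $m-1\le2m-3$, we obtain

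$$|\nabla^ke|\le CKh^{m-1-k}\quad\text{on }\tfrac14B_x,\qquad 0\le k\le m-1 .$$

Choose $\zeta$ equal to 1 near $\Omega$, supported in $\bigcup_{x\in\Omega}\frac14B_x$, with $|\nabla^k\zeta|\le Ch^{-k}$. Then $\|\nabla^{m-1}(F+\zeta e)\|_\infty\le CK$. The function $Sf$ agrees with $F+\zeta e$ near $\Omega$ and is $J$-orthogonal to $\mathcal H_\Omega$. So $Sf=H(F+\zeta e)$, and (1.4) completes the proof. $\square$

**3. Comparison with a second order equation.** This section contains the proofs of Lemma 1 and Theorem 3.

*Proof of Lemma* 1. We use the coercivity theorem of Aronszajn and Smith, see [18]. If homogeneous operators $L_i$ of order $m$ have constant coefficients, and their symbols have no common nonzero complex root, then on a disc

$$\|u\|_{H^m}\le C\Big(\sum_i\|L_iu\|_{L^2}+\|u\|_{L^2}\Big).$$

This applies to $\partial_z^m$ and $\partial_{\bar z}^m$. For real $u$, one has $|\partial_z^mu|=|\partial_{\bar z}^mu|$, and the common real null space is $\mathcal N$. By Rellich's theorem and scaling, for each $y$ there is $p_y\in\mathcal N$ with

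$$\|u-p_y\|_y\le C\|\partial_z^mu\|_{L^2(B_y)} .$$

Let $U=\{y:d(x,y)<A+2\}$. If $d(x,y)\le A+1$, we can join $B_x$ to $B_y$ by at most $C$ discs $B_z\subset U$, with consecutive centers at $d$-distance at most $1/10$. On $\mathcal N$, the norms over these discs and over their consecutive intersections are uniformly equivalent. Therefore

$$\|u-p_x\|_y\le C\|\partial_z^mu\|_{L^2(U)}\quad\text{whenever } d(x,y)\le A+1 .$$

Pick $x'\in\Omega$ with $d(x,x')\le1$. By (i) and (2.5),

$$\|p_x\|_x^2\le C\int p_x^2\,d\nu_{x'}\le C\int_Uu^2\,d\mu+C\int(u-p_x)^2\,d\nu_{x'}\le C\,E_u(U).$$

The triangle inequality finishes the proof. $\square$

**Lemma 2.** *For smooth real $u$, let*

$$P(u)=\tfrac12(-4)^{m-1}\sum_{j,k=0}^{m-1}(-1)^{j+k}\,\big(\partial_z^j\partial_{\bar z}^ku\big)\big(\partial_z^{m-1-j}\partial_{\bar z}^{m-1-k}u\big).$$

*Then $P(u)$ is real, and*

$$(3.1)\qquad \Delta P(u)=4^m|\partial_z^mu|^2-u\,(-\Delta)^mu .$$

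*Proof.* Complex conjugation interchanges $j$ and $k$, so the sum is real. Applying $\partial_z$ makes the sum over $j$ telescope, and $\partial_{\bar z}$ does the same for $k$. The four remaining terms add up to

$$2u\,\partial_z^m\partial_{\bar z}^mu-2(-1)^m|\partial_z^mu|^2.$$

Now use $\Delta=4\partial_z\partial_{\bar z}$. $\square$

So $(-\Delta)^m$ is positive with respect to every positive harmonic weight. We use a weight that is nearly harmonic and has a bounded sum over the centers $x_j$.

*Proof of Theorem* 3. Let $D$ be any open disc containing $\{y:d(y,\Omega)\le A+4\}$. The constants below do not depend on $D$.

*The weight.* Fix a smooth $\chi\ge0$ with integral 1 and support in $B(0,1/4)$. For $0<\varepsilon\le1$, put

$$\chi_y=h(y)^{-2}\chi\big((\cdot-y)/h(y)\big),\qquad V=\varepsilon\sum_j\chi_{x_j},$$

and solve

$$(3.2)\qquad -\Delta g+Vg=\chi_x\ \text{ in }2D,\qquad g=0\ \text{ on }\partial(2D).$$

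Then $g$ is smooth and positive in $2D$, and integrating (3.2) gives $\int Vg\le1$.

On $2B_x$ we have $V\le Ch(x)^{-2}$. Comparison with the Dirichlet problem on $2B_x$ for this constant potential shows that $g\ge c$ on $B_x$. Consequently, $|\Delta g|\le Ch^{-2}g$ everywhere. Harnack's inequality and interior estimates for (3.2) now give

$$(3.3)\qquad |\nabla^kg|\le C\,h^{-k}g\quad\text{where } d(\cdot,\Omega)\le A+3,\qquad k\le m,$$

uniformly in $\varepsilon$. In particular, $g$ is comparable to $g_j=g(x_j)$ within $d$-distance $A+2$ of $x_j$. From $\int Vg\le1$ and Lemma 1, respectively, we get

$$(3.4)\qquad \sum_jg_j\le C/\varepsilon,\qquad \sum_jg_j\|u\|_j^2\le C\int g\,dE_u .$$

*The weighted inequality.* Let $u\in C_c^\infty(D\setminus\overline{B}_x)$. Multiply (3.1) by $g$ and integrate. Since $\chi_xP(u)=0$,

$$\int g\,dE_u=a(u,gu)+\varepsilon\sum_j\int\chi_{x_j}\,g\,P(u).$$

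Each term of $P(u)$ contains $2m-2$ derivatives. Integrate by parts until neither factor carries more than $m-1$ of them. By (3.3), the $j$th integral is then at most $Cg_j\|u\|_j^2$ in absolute value. In view of (3.4), we can fix $\varepsilon=\varepsilon(m,A)$ so that the sum is absorbed by the left side. The result is

$$(3.5)\qquad \int g\,dE_u+\sum_jg_j\|u\|_j^2\le C\,a(u,gu).$$

By continuity, this holds on $\mathcal V=H_0^m(D\setminus\overline{B}_x)$.

*Duality.* Let $\xi(v)=\sum_j\langle v,G\rangle_j/\|G\|_j$, omitting the terms with $\|G\|_j=0$. Then

$$|\xi(v)|\le\sum_j\|v\|_j,\qquad \xi(G)=\sum_j\|G\|_j.$$

Let $u\in\mathcal V$ satisfy $a(u,v)=\xi(v)$ for all $v\in\mathcal V$. By (3.3) and (3.4),

$$a(u,gu)=\xi(gu)\le C\sum_jg_j\|u\|_j\le C\Big(\sum_jg_j\|u\|_j^2\Big)^{1/2}.$$

So the left side of (3.5) is at most $C$. Since $2B_x\subset\Omega^*$, and $g\ge c$ on the discs $B_j$ that meet $2B_x$,

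$$(3.6)\qquad \int_{2B_x}|\nabla^mu|^2+\int_{2B_x}u^2\,d\mu\le C .$$

Take $\eta\in C_c^\infty(2B_x)$, equal to 1 near $\overline B_x$, with $|\nabla^k\eta|\le Ch(x)^{-k}$. For $v\in C_c^\infty(D)$, we have $(1-\eta)v\in\mathcal V$. Also $a(u,G)=0$, because $u$ vanishes on $B_x$. Hence

$$\xi(v)=\xi(\eta v)-a(u,\eta v)+a(u,v-G).$$

The first two terms involve boundedly many discs, and are at most $C\|v\|_a$ by Lemma 1 and (3.6). The third is at most $\|\xi\|\,\|v-G\|_a$, where $\|\xi\|<\infty$ is the norm of $\xi$ on $\mathcal H$. As $D$ was arbitrary,

$$\xi(v)\le C\|v\|_a+\|\xi\|\,\|v-G\|_a\quad\text{for all }v\in C_c^\infty(\mathbf R^2).$$

Let $v\to G$. $\square$

**4. Triangulations and the critical exponent.** We first verify (1.4) for regular regions. The theorem of Pipher and Verchota [14, 15], see also [2], is used in the following form. If $O$ is a Lipschitz Jordan domain, $f$ is smooth on $\overline O$, and $u\in f+H_0^m(O)$ is polyharmonic, then

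$$(4.1)\qquad \|u\|_{W^{m-1,\infty}(O)}\le C(m,O)\,\|f\|_{W^{m-1,\infty}(O)} .$$

**Lemma 3.** *If $\Omega$ is the closure of a Lipschitz Jordan domain, then $K_m(\Omega)<\infty$.*

*Proof.* Here constants depend on $\Omega$. As before, we may take $f$ smooth, supported in a fixed disc, with $\|f\|_{W^{m-1,\infty}}\le C$. Place the origin inside $\Omega$. The map $z\mapsto1/z$ takes the exterior of $\Omega$ onto $O\setminus\{0\}$, with $O$ a Lipschitz Jordan domain, and the Kelvin transform $v^*(z)=|z|^{2m-2}v(1/z)$ preserves polyharmonicity.

Let $u$ solve the Dirichlet problem in $O$ with data $f^*$, and fix $\zeta\in C_c^\infty$ equal to 1 near $\Omega$. By (4.1), $\zeta u^*$ is bounded in $W^{m-1,\infty}$ outside $\Omega$. The function $v=Hf-\zeta u^*$, extended by zero, lies in $\mathcal H_\Omega$. Outside $\Omega$, the function $\Delta^mv$ is smooth, with bounded derivatives and support in a fixed compact set. Hence $J(v,v)\le C$, and all derivatives of $v$ are bounded on compact subsets of the exterior.

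It follows that $(\zeta v)^*\in H_0^m(O)$, and that $\Delta^m(\zeta v)^*$ is smooth, bounded and compactly supported in $O$. Subtracting its potential and applying (4.1) bounds $\nabla^{m-1}(\zeta v)$.

Finally, $v_1=(1-\zeta)v$ lies in $\mathcal H$, so the compactly supported function $\Delta^mv_1$ annihilates the polynomials of degree less than $m$. Expanding the fundamental solution gives $|\nabla^mv_1|\le C(1+|x|)^{-2}$. Thus $\nabla^{m-1}v_1$ is bounded as well. $\square$

*Proof of the corollary.* Constants now depend on $\alpha$ and $\Omega$. Define

$$h_0(x)=\min_T\big(\operatorname{diam}T+\operatorname{dist}(x,T)\big),\qquad h=\max(h_0,t),$$

with the minimum over all triangles. Triangles sharing a vertex have comparable diameters, so the piecewise linear interpolant of the local mesh size has bounded gradient. Since the inner and Euclidean distances in $\Omega$ are comparable, $h_0$ is comparable to $\operatorname{diam}T$ on each $T$. We check that $\mu=t^{-4}\sum_i\omega_i\delta_{X_i}$ is admissible with bandwidth $h$.

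For (ii), assign to $\mu''$ the vertices with $h_0\ge t$. They are separated in the metric $d$. If $B_x$ contains one of the other vertices, then $h(x)\le4t/3$ and $\mu'(B_x)\le Ct^{-2}$.

For (i), write an interior vertex $X$ as a convex combination $\sum_i\lambda_iX_i$ of its neighbors. If $p=a_0+b\cdot(x-X)+a_1|x-X|^2$, then

$$\sum_i\lambda_i\,p(X_i)-p(X)=a_1\sum_i\lambda_i|X_i-X|^2 .$$

So the values of $p$ at $X$ and its neighbors control $a_1$, and one triangle then controls $a_0$ and $b$.

Fix a large $\Lambda$. If $h_0\ge t/\Lambda$ somewhere in $\Omega\cap B(x,t)$, use an interior vertex of a triangle there, together with its neighbors. They lie at bounded $d$-distance from $x$ and have masses at least $ch(x)^{-2}$, which gives (i). Otherwise $h(x)=t$, and all triangles meeting $\Omega\cap B(x,t)$ have diameter at most $Ct/\Lambda$. This set contains a disc of radius $ct$. For $\Lambda$ large, comparing $\sum\omega_ip(X_i)^2$ with the integral of $p^2$ over that disc gives (i).

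The main theorem and Lemma 3 settle the case $t>0$. The case $t=0$ is the limit. $\square$

*Proof of Theorem* 1. In polar coordinates,

$$(-\Delta)^m(r^\sigma\cos k\theta)=-\kappa\,r^{\sigma-2m}\cos k\theta,\qquad \kappa=-\prod_{j=0}^{m-1}\big(k^2-(\sigma-2j)^2\big).$$

Let $b=|\sigma-m+1|>0$. The largest of the numbers $|\sigma-2j|$ is $m-1+b$. If $b<1$, the others are less than $m-1$. If $b\ge1$, they are at most $m-3+b$. In either case, some integer $k$ strictly separates the largest from the rest, and for this $k$ we have $\kappa>0$.

On the unit disc, let $h=\max(r,\varepsilon)$ and $d\mu=\kappa h^{-2m}dx$, with $0<\varepsilon<1/2$. These pairs are admissible uniformly in $\varepsilon$. Fix $\vartheta\in C_c^\infty(0,1)$ with $\max|\vartheta|=1$, and put

$$u=r^\sigma\cos k\theta\ \vartheta(\log r/\log\varepsilon),\qquad f=u+\kappa^{-1}h^{2m}(-\Delta)^mu .$$

Then $Sf=u$ and $\sup h^{-\sigma}|u|=1$. Every term that survives in $f$ contains a derivative of $\vartheta$, so $|f|\le Ch^\sigma/|\log\varepsilon|$, with $C$ independent of $\varepsilon$. By (1.3), the supremum in the theorem is at least $|\log\varepsilon|/C$. $\square$

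**5. The failure of the maximum principle.** In this section, $m=2$, points are written $z=(s,y)$, and $C$ denotes absolute constants. Lemma 2 reads

$$(5.1)\qquad P(v)=|\nabla v|^2-v\Delta v,\qquad \Delta P(v)=16|\partial_z^2v|^2-v\Delta^2v .$$

Let $O_0=(-2,2)\times(0,2)$. Theorem 2 follows from the next lemma.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. For each $0<\beta<1/10$, there exist*

- *a simple polygon $O\supset O_0$ with edges parallel to the axes, such that $O\setminus O_0\subset(-1,1)\times(-1,0]$, and*
- *a function $f\in C_c^\infty((-1,1)^2)$ with $|\nabla f|\le C\beta$,*

*such that $\sup_O|\nabla u|>c_0$ for every $u\in C(\overline O)$ that is biharmonic in $O$ and equals $f$ on $\partial O\cap\{y\le0\}$.*

The plan is to arrange that $f$ is essentially equal to $y$ on the part of the boundary that Brownian motion is likely to reach. This part consists of horizontal walls, separated by gaps across which the height changes slightly. Near such a gap, either $P(u-y)$ is small or its Laplacian is substantial. After many gaps, this forces $P(u-y)$ to be small at the starting point, which is impossible if $\nabla u$ is small. To keep the domain simply connected, each gap opens into a large chamber of its own.

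*Proof. The building block.* Let $L\ge10$ and $0<4\tau\le\varepsilon\le1/4$. Enlarge the upper half plane by the four rectangles

$$(-1,1)\times(-L,0],\qquad [1,2L]\times(-\beta,0],$$

$$(-L,-1]\times(-L,-\tau),\qquad [1,L)\times(-L,-\beta-\tau),$$

and by their mirror images in the line $s=2L$. This produces a shallow basin with a chamber below each end. The boundary is still a simple polygonal line. We describe the left half; the right half is its reflection.

The chamber is roofed by two walls of thickness $\tau$. Their *tips* are $(-1,0)$ and $(1,-\beta)$, and the segment between the tips is the *door*. The *tip discs* are the closed discs of radius $\varepsilon$ about the tips. The *barrier* is the arc of $|z|=L/2$ inside the chamber. The *sill* is $[-1/4,1/4]\times\{0\}$, and the *sill discs* are the discs of radius $\beta/2$ centered on it. We *mark* the points where the barrier and the tip circles meet the boundary, and also the four boundary points

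$$(5.2)\qquad (-3,0),\quad(-2,0),\quad(2,-\beta),\quad(3,-\beta).$$

Two functions come with the block. The first, $\psi$, is smooth, is supported in $[-\frac12,4L+\frac12]\times[-1,1]$, equals $-\beta$ on $[\frac12,4L-\frac12]\times[-\frac12,\frac12]$, and satisfies $|\nabla\psi|\le C\beta$. The second, $\gamma$, is 0 above the walls and 1 below them. For $|s|<1$, it is given by

$$\gamma=\vartheta\Big(\frac{-\beta(1+s)/2-y}{1-s^2}\Big),$$

where $\vartheta$ is smooth, vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$. Outside the tip discs, $\gamma$ is smooth, with derivative bounds independent of $\tau$. Near the upper surfaces and the undersides of the walls, outside the tip discs, both functions are locally constant. On these edges,

$$(5.3)\qquad \psi=y+\tau\gamma .$$

*The alternative at a sill.* The region

$$Z=\big((-4,4)\times(0,1)\big)\cup\big((-1,4)\times(-\beta,1)\big)$$

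lies in the enlarged half plane and depends only on $\beta$. Let $v\in C(\overline Z)$ be biharmonic in $Z$, with $|\nabla v|\le2$, and suppose $v$ vanishes at the points (5.2). For $z$ on the sill, let $g_z$ be the Green's function of $-\Delta$ on $B(z,\beta/2)$ with pole $z$. We claim that for some $c_\beta\in(0,1]$, depending only on $\beta$,

$$(5.4)\qquad P(v)(z)>\tfrac1{10}\quad\Longrightarrow\quad 16\int g_z\,|\partial_z^2v|^2\ge c_\beta .$$

If not, a sequence of counterexamples has a subsequence converging uniformly on $\overline Z$, and smoothly inside $Z$. The limit $v$ has $P(v)\ge1/10$ at a point, and $\partial_z^2v=0$ on a disc. By analyticity, $v=a_0+b_1s+b_2y+a_1(s^2+y^2)$ on $Z$. The first two points in (5.2) give $b_1=5a_1$, and the last two give $b_1=-5a_1$. Then also $a_0=b_2=0$, a contradiction.

Note that (5.4) is invariant under reflections, changes of sign, and the scaling $v\mapsto r\,v(\cdot/r)$.

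*The iteration.* Let $\eta>0$ be a small absolute constant, fixed at the end. Choose an integer $N\ge1/(\eta c_\beta)$, and then a large integer $L$, specified below. Put

$$p=1/(8L),\qquad n=2N/p .$$

Start with $O_0$, with the semicircle $|z|=1$ as its only barrier. Mark $(0,0)$ and $(\pm1,0)$, and set $f_0=q_0=0$. Let $X$ be Brownian motion with generator $\Delta$, started at $z_0=(0,y_0)$. Here $y_0$ is so small that $X$ leaves the upper half disc through the barrier with probability at most $\eta$.

At stage $k$, we have a simple polygon $O_k$, with finitely many barriers, tip discs and marked points. Let $O_k'$ be the component of $O_k$ minus the barriers that contains $z_0$, and let $T_k$ be the exit time of $X$ from $O_k'$. The part $\Gamma_k$ of $\partial O_k\cap\partial O_k'$ outside the tip discs consists of horizontal segments. We also have a smooth function $f_k$ on $\mathbf R^2$ and a smooth function $q_k$ on $O_k$ minus the tip discs. Both are locally constant near $\Gamma_k$, and

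$$(5.5)\qquad f_k=y+q_k\ \text{ on }\Gamma_k,\qquad |\nabla f_k|\le C\beta .$$

To pass to stage $k+1$, select finitely many disjoint closed segments in $\Gamma_k$ that avoid the marked points. Along them, place copies of the block, scaled by a small factor $r$ and repeated with period $8Lr$. The copies are the images under maps $(s,y)\mapsto z_*+r(s,\pm y)$, with the sign chosen so that they are dug into the complement of $O_k$. For each copy, add $\pm r\psi$ to $f_k$. Extend $q_k$ into the copy by its constant value, and add $\pm r\tau\gamma$. Here $\psi$ and $\gamma$ are read in the coordinates of the copy.

For small $r$, the copies, together with the supports of the functions $\psi$ and the new tip discs, are disjoint from each other. They lie where $\partial O_k$ is straight and $f_k,q_k$ are constant. They also avoid the segment $[0,z_0]$ and all earlier barriers, marked points, tip discs and sill discs.

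Hence $O_{k+1}$ is a simple polygon and $O_{k+1}'\supset O_k'$. The identity in (5.5) persists by (5.3). The gradient bound persists with the same constant, because $f_k$ is altered only where its gradient vanishes. At the end, we take $O=O_n$, $f=f_n$ and $q=q_n$.

*The choice of the parameters.* Let $D_k$ be the event that $X_{T_k}$ lies on a sill of stage $k+1$. On $\Gamma_k$, the law of $X_{T_k}$ is absolutely continuous with respect to length, and so is its restriction to each event $D_j$, $j<k$. The new sills occupy the fraction $p$ of each period. As $r\to0$, a bounded periodic function with period $8Lr$ converges weakly to its mean. Thus, if the segments nearly exhaust $\Gamma_k$ and $r$ is small, then

$$(5.6)\qquad \big|\Pr(D_k)-p\Pr(X_{T_k}\in\Gamma_k)\big|\le\frac{\eta}{n^2},\qquad \Pr(D_j\cap D_k)\le p\Pr(D_j)+\frac\eta{n^2}\quad(j<k).$$

Next we bound the probability of passing from $\Gamma_k$ to a barrier during $[T_k,T_{k+1}]$. We use Beurling's estimate [6]: in a simply connected domain, Brownian motion started at distance $\rho$ from the boundary travels a distance $\rho'$ before exiting with probability at most $C(\rho/\rho')^{1/2}$.

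For the old barriers, the probability therefore tends to 0 with $r$. To reach a new barrier, the path must first reach a new door. In the coordinates of a block, it does so from $(s,0)$, $-1<s\le2L$, with probability at most $C/(2+s)$. Indeed, for $s\ge2$ it must leave the half disc of radius $s-1$ centered at $(s,-\beta)$ through its arc. From a door, the nearest new barrier is at distance at least $L/4$, and so is reached with probability at most $CL^{-1/2}$.

The mean over a period of the product of these bounds is at most $CL^{-3/2}\log L$, uniformly in $\tau$. Since $n=16NL$, we can fix $L$ at the outset so that this is at most $\eta/n$. For small $r$, the probability that $X_{T_{k+1}}$ lies on a barrier then exceeds the corresponding probability for $X_{T_k}$ by at most $2\eta/n$.

Once $r$ is fixed, there are finitely many new tips. Points are polar, so we can choose $\varepsilon$ such that $X$ meets the new tip discs before leaving $B(0,5)$ with probability at most $\eta/n$. Last, we choose $\tau$ so small that the increment of $q_k$ has $C^4$ norm at most $\eta/n$ outside the tip discs.

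Let $T_*$ be the hitting time of the union of all tip discs. The above choices give

$$(5.7)\qquad \Pr(T_*\le T_n)\le\eta,\qquad \Pr(X_{T_k}\notin\Gamma_k)\le4\eta,\qquad \|q\|_{C^4}\le\eta .$$

Let $Y=\sum_{k<n}\mathbf 1_{D_k}$. By (5.6) and (5.7),

$$\mathbf E\,Y\ge2N(1-4\eta)-\eta,\qquad \mathbf E\,Y^2\le2N+4N^2+3\eta.$$

Since $N\ge1/\eta$, it follows that $\mathbf E(Y-2N)^2\le C\eta N^2$. Hence

$$(5.8)\qquad \Pr(Y<N)\le C\eta .$$

*The contradiction.* Suppose that $u$ is as in the lemma, but $|\nabla u|\le c_0$. Let $W$ be $O_n'$ minus the tip discs, and put

$$v=u-y-q,\qquad \delta=\operatorname{dist}(\cdot,\partial O).$$

Then $v=0$ on $\Gamma_n$, and $|\nabla v|\le2$ on $W$. Integrating $\nabla u$ vertically down to the boundary shows that $|v|\le C$. Interior estimates give $|\Delta u|\le Cc_0/\delta$.

Each point of a barrier or tip arc is joined along that arc to a marked endpoint by a path of length at most $C\delta$. This is clear at the stage where the arc is created, and later stages only increase $\delta$. Thus $|v|\le C\delta$ on these arcs, and the same holds near $\Gamma_n$. Consequently, $P=P(v)$ is bounded on $W$, and

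$$(5.9)\qquad \limsup P\le C\ \text{ at }\partial W,\qquad \Delta P\ge16|\partial_z^2v|^2-C\eta\ \text{ in }W .$$

Since $u(0)=0$ and $q=0$ near $z_0$, we also have

$$P(z_0)\ge(1-c_0)^2-Cc_0\ge\tfrac12,$$

if $c_0$ is a small absolute constant.

Let $\nu$ be the first $k<n$ for which $D_k$ occurs and $P(X_{T_k})\le1/10$. Put $\nu=n$ if there is none. Let $Y'$ count the $k<\nu$ for which $D_k$ occurs and $T_k<T_*$.

For each counted $k$, the path stays in the sill disc about $X_{T_k}$ for an initial part of $[T_k,T_{k+1}\wedge T_*]$. On that disc, $v$ equals $u-y$ minus a constant. This function is biharmonic on the corresponding copy of $Z$ and vanishes at the four marked points, so (5.4) applies. By the strong Markov property,

$$\mathbf E\int_0^{T_\nu\wedge T_*}16\,|\partial_z^2v(X_t)|^2\,dt\ge c_\beta\,\mathbf E\,Y' .$$

Now apply Dynkin's formula up to time $T_\nu\wedge T_*$, exhausting $W$ from inside. With (5.9) and $\mathbf E\,T_n\le C$, we obtain

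$$(5.10)\qquad \tfrac12+c_\beta\,\mathbf E\,Y'-C\eta\le\tfrac1{10}+C\Pr(\nu=n\ \text{ or }\ T_*\le T_n).$$

In particular, $\mathbf E\,Y'\le C/c_\beta$, so $\Pr(Y'\ge N)\le C\eta$. If $\nu=n$ and $T_*>T_n$, then $Y'=Y$. By (5.7) and (5.8), the probability in (5.10) is therefore at most $C\eta$. This gives $\frac12\le\frac1{10}+C\eta$, which is false for small $\eta$. $\square$

*Proof of Theorem* 2. (a) Take $\beta_i\to0$, and let $O^{(i)}$ and $f^{(i)}$ come from Lemma 4. Choose points $z_i\to0$ on the bottom edge of $O_0$, and factors $\lambda_i>0$ such that the sets $z_i+\lambda_i\overline{O^{(i)}}$ are disjoint, their upper parts lie in $O_0$, and their perimeters are summable. Then

$$O=O_0\cup\bigcup_i\big(z_i+\lambda_iO^{(i)}\big)$$

is a rectifiable Jordan domain. The series

$$f(z)=\sum_i\beta_i^{-1/2}\lambda_i\,f^{(i)}\big((z-z_i)/\lambda_i\big)$$

converges in $C^1$, since its terms have disjoint supports and gradients at most $C\beta_i^{1/2}$. If $u$ is a biharmonic extension of $f|_{\partial O}$, Lemma 4 applied in the $i$th piece gives $\sup_O|\nabla u|>c_0\beta_i^{-1/2}$ for every $i$.

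(b) Take $O$ and $f$ from Lemma 4, and let $\Omega=[-5,5]^2\setminus O$. The edges are parallel to the axes, so for small $t$ the uniform design is admissible with an absolute constant. By (1.2),

$$\int_\Omega|Sf-f|^2\le t^4J(f,f).$$

Suppose that $\|\nabla Sf\|_\infty\le c_0$ along a sequence $t\to0$. A subsequence of $Sf$ then converges locally uniformly to a function that equals $f$ on $\Omega$, is biharmonic in $O$, and has gradient at most $c_0$. This contradicts Lemma 4. Hence, for all small $t$, the ratio $\|\nabla Sf\|_\infty/\|\nabla f\|_\infty$ exceeds $c_0/(C\beta)$, and $\beta$ is arbitrary. $\square$

*Remark* 2. The identity (3.1) is special to the plane, and we make no claim in higher dimensions. Theorem 2 is proved only for $m=2$. We have not characterized the regions with $K_m(\Omega)<\infty$.
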